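# Learning Unbalanced Mixed Linear Regressions: Global Convergence for Any Number of Submodels and a Sharp Condition on the Mixing Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of two opposite linear regressions with unequal probabilities can be identified recursively, at the cost of least squares, from regressors generated by feedback. For $K$ submodels in dimension $d$, the available globally consistent methods restrict the regressor distribution or use a polynomial lifting of size about $d^K$. This paper finds the form of imbalance that avoids both: each mixing probability should exceed the sum of all the smaller ones. When the probabilities have this property and are approximately known, we construct a two-step recursive algorithm whose cost per sample is quadratic in $d$ for every $K$. It converges globally for adapted regressors that need not be persistently exciting, and a refinement attains a logarithmic error bound of least squares type. Its clustering guarantees require no excitation. We then prove that the condition is an exact computational boundary. Under it, $s$-sparse submodels can be learned efficiently from nearly $s$ samples. For every other probability vector, efficient statistical query algorithms need the accuracy of order $s^2$ samples, even with Gaussian regressors.

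## 1. Introduction

In mixed linear regression (MLR), each output is produced by one of several linear submodels, and neither the parameters nor the label of the active submodel is observed. The model appears in statistics as clusterwise regression and in control as a switched system with a hidden mode. In control, the regressors contain past inputs and outputs, so their distribution cannot be prescribed and their excitation may fade.

Existing methods fall into three groups.

*i) Likelihood and moment methods.* For independent Gaussian regressors, the expectation-maximization (EM) algorithm is well understood for two submodels (Balakrishnan et al., 2017; Kwon et al., 2024). Batch algorithms for independent samples handle many submodels (Li and Liang, 2018; Chen et al., 2020; Diakonikolas and Kane, 2020; arXiv:2612.50967). For recursive EM with many submodels, Liu et al. (2024) obtained local convergence with stationary ergodic data.

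*ii) Algebraic methods.* Multiplying the submodel equations eliminates the label. This gives recursive algorithms in the noiseless case (Vidal, 2008) and bias-corrected estimators in the noisy case (Hojjatinia et al., 2018). The price is a regression with $\binom{d+K}{K}$ coefficients.

*iii) Robust regression.* A dominant submodel can be fitted by treating the others as outliers, and the procedure can be repeated (Bako, 2011). Without distributional assumptions, a majority submodel can be recovered exactly in the absence of noise (Diakonikolas et al., 2021). With noise, the guarantees for general outliers have an error floor proportional to the noise level (Chen et al., 2021).

Our starting point is the work of Liu, Liu and Guo (2025) on two submodels $\pm\beta^*$ with unequal probabilities. They observed that the imbalance makes the direction of $\beta^*$ visible to least squares (LS), which leaves only a scalar nonconvex problem. They obtained global convergence without lifting and without persistent excitation (PE), and asked for such a theory for more complicated mixtures.

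Two obstacles arise for general $K$. First, the conditional mean reveals only one weighted average of the parameters. Second, it is unclear what "unbalanced" should mean. We show that distinct probabilities are not enough to remove the computational difficulty of the balanced case, and neither is a majority submodel. The right condition, for $p_1\ge\dots\ge p_K>0$, is

$$
\gamma:=\min_{1\le j\le K}\Big(p_j-\sum_{i>j}p_i\Big)>0. \tag{1}
$$

Such a vector is called *superincreasing*. For $K=2$, (1) says $p_1\ne\frac12$. Our contributions are the following.

- Under (1), we give a recursive algorithm for any $K$ that stores $O(Kd^2)$ numbers and converges globally under a non-PE condition. The exponent in that condition does not depend on $d$. The label probabilities may vary with time and with the regressor near a nominal vector.
- Without any excitation, the within-cluster error approaches that of an observer who knows the parameters. The misclassification rate approaches the Bayes rate when the nominal probabilities are exact.
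- We prove that, for statistical query algorithms, sparse MLR has a gap between $s$ and $s^2$ samples exactly when (1) fails. This gap was known for two balanced symmetric submodels (Fan et al., 2018; Brennan and Bresler, 2020), and Arpino and Venkataramanan (2023) showed the special role of that case among two-component mixtures. We determine the boundary for every $K$.

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 proves them. Section 5 gives two examples, and Section 6 concludes.

## 2. Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_r$ for the $\ell_r$ norm. The map $\Pi(X)=X/\max\{1,\|X\|\}$ is the projection onto the unit ball. The indicator of an event is $\mathbb I\{\cdot\}$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on time or on $d$.

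### 2.2 Model Description

Consider

$$
y_{n+1}=\beta_{z_n}^{*\top}\phi_n+w_{n+1},\qquad n\ge1, \tag{2}
$$

with hidden labels $z_n\in\{1,\dots,K\}$ and unknown $\beta^*_1,\dots,\beta_K^*\in\mathbb R^d$. A bound on the parameters is assumed known, and we rescale the output so that $\|\beta_j^*\|\le1$. Let $\{\mathcal F_n\}$ be a filtration such that $\phi_n$ and all earlier data and labels are $\mathcal F_n$-measurable. Fix a known nominal probability vector $p$ with $p_1\ge\dots\ge p_K>0$.

**Assumption 1.** The vector $p$ satisfies (1), and the conditional probabilities $p_{n,j}=P(z_n=j\mid\mathcal F_n)$ satisfy $\sum_j|p_{n,j}-p_j|\le\eta$.

The tolerance $\eta>0$ is specified in the theorems. The $p_{n,j}$ are unknown. Example 1 shows that some knowledge of the probabilities is necessary when $K\ge3$.

**Assumption 2.** Conditionally on $\mathcal F_n$ and $z_n$, the noise $w_{n+1}$ has law $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known.

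**Assumption 3.** For some $\delta\ge0$, $\|\phi_n\|^2=O(n^\delta)$ almost surely (a.s.).

Bounded regressors allow $\delta=0$. Regressors with uniformly bounded moments of each order allow any $\delta>0$.

### 2.3 Recursive Identification Algorithm

Put $r_n=\max\{1,\|\phi_n\|\}$, $x_n=\phi_n/r_n$ and $u_{n,j}=\beta_j^{*\top}x_n\in[-1,1]$. For a real polynomial $f$, define

$$
\mathcal H_nf=\mathbb E_Z f\big((y_{n+1}+\mathrm i\sigma Z)/r_n\big),\qquad Z\sim\mathcal N(0,1).
$$

This is an explicit real polynomial in $y_{n+1}$. All moments of positive integer order of $w_{n+1}+\mathrm i\sigma Z$ vanish by rotation invariance, which gives the classical Hermite identity

$$
\mathbb E[\mathcal H_nf\mid\mathcal F_n]=\sum_ip_{n,i}f(u_{n,i}). \tag{3}
$$

We seek an innovation whose conditional mean points toward the truth at every regressor, as in monotone estimation for generalized linear models (Juditsky and Nemirovski, 2019). The algorithm predicts each $u_{n,j}$ and its square. The squares supply the scale of the error when several submodel outputs nearly coincide.

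Fix an integer $D$. Let $\mathcal Q$ be the set of probability vectors $q$ with $\|q-p\|_1\le\eta$, and set

$$
\zeta(u)=(u_1,\dots,u_K,u_1^2,\dots,u_K^2)^\top,\qquad \mu(u,q)=\Big(\sum_iq_iu_i^m\Big)_{m=0}^D .
$$

For $\hat\zeta\in[-1,1]^{2K}$ and $b\ge1$, let $G(\hat\zeta,b)$ be the solution of smallest norm of

$$
\max_{\|G\|\le b}\ \min_{u\in[-1,1]^K,\,q\in\mathcal Q}\Big\{(\zeta(u)-\hat\zeta)^\top G\mu(u,q)-\|\zeta(u)-\hat\zeta\|^2\Big\}. \tag{4}
$$

This is a concave maximization over $2K\times(D+1)$ matrices, and it does not involve $d$. The map $G$ is semialgebraic, hence measurable.

**Algorithm 1 (two-step recursive identification).** Choose any $\theta_{1,j}\in\mathbb R^d$ and $M_{1,j}\in\mathbb R^{d\times d}$ of norm at most one, any $\beta_{1,j}\in\mathbb R^d$, and $P_1=I$.

*Step 1: prediction of the submodel outputs.* Let $\hat\zeta_n$ have entries $\theta_{n,j}^\top x_n$, $j\le K$, followed by $x_n^\top M_{n,j}x_n$, $j\le K$. Compute

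$$
\begin{aligned}
g_{n+1}&=G(\hat\zeta_n,n^{1/4})\,(\mathcal H_n1,\mathcal H_nv,\dots,\mathcal H_nv^D)^\top,\\
\theta_{n+1,j}&=\Pi\big(\theta_{n,j}+n^{-3/4}g_{n+1,j}\,x_n\big),\\
M_{n+1,j}&=\Pi\big(M_{n,j}+n^{-3/4}g_{n+1,K+j}\,x_nx_n^\top\big).
\end{aligned}
$$

*Step 2: estimation of the parameters.* With the artificial outputs $Y_{n,j}=\theta_{n,j}^\top x_n$, compute

$$
\begin{aligned}
\beta_{n+1,j}&=\beta_{n,j}+a_nP_nx_n(Y_{n,j}-\beta_{n,j}^\top x_n),\\
P_{n+1}&=P_n-a_nP_nx_nx_n^\top P_n,\qquad a_n=(1+x_n^\top P_nx_n)^{-1}.
\end{aligned} \tag{5}
$$

Each sample costs $O(Kd^2)$ operations, plus the computation of $g_{n+1}$, which is independent of $d$. High powers are taken only of the scalar output.

**Algorithm 2 (refinement).** Fix $\Delta\in(0,1]$ and $\rho\in(0,\Delta/4]$. Run a second copy of (5), with its own gain matrix and with estimates $\bar\beta_{n,j}$. Let $\bar u_{n,j}$ be the point of $[\beta_{n,j}^\top x_n-\rho,\ \beta_{n,j}^\top x_n+\rho]$ nearest to $\bar\beta_{n,j}^\top x_n$. Skip the sample if two of the $\bar u_{n,j}$ are closer than $\Delta$. Otherwise use the outputs

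$$
\bar Y_{n,j}=\bar u_{n,j}+\frac{\mathcal H_nB_{n,j}}{p_j},\qquad B_{n,j}(v)=(v-\bar u_{n,j})\prod_{i\ne j}\Big(\frac{v-\bar u_{n,i}}{\bar u_{n,j}-\bar u_{n,i}}\Big)^2 .
$$

## 3. Main Results

We first state the convergence results, then the clustering performance, and finally the sharpness of (1). Let

$$
\lambda_{\min}(n)=\lambda_{\min}\Big(I+\sum_{k=1}^n\phi_k\phi_k^\top\Big),\qquad S_n=\sum_{k=1}^n\sum_{j=1}^K\big((\beta_j^*-\theta_{k,j})^\top x_k\big)^2 .
$$

**Theorem 1.** For every $p$ satisfying (1), there are an integer $D$, a tolerance $\eta\in(0,\gamma/8]$ and an exponent $\kappa\in(0,1)$, depending only on $p$, with the following property. Under Assumptions 1–2, Algorithm 1 satisfies

$$
\mathbb ES_n\le Cn^\kappa,\qquad S_n=O(n^\kappa)\quad\text{a.s.},
$$

where $C$ depends only on $p$ and $\sigma$. If Assumption 3 also holds, then

$$
\max_j\|\beta_{n+1,j}-\beta^*_j\|^2=O\Big(\frac{n^{\kappa+\delta}}{\lambda_{\min}(n)}\Big)\quad\text{a.s.}
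$$

**Remark 1.** All $K$ estimates therefore converge, with the correct labels and from any admissible initial values, whenever

$$
n^{\kappa+\delta}=o(\lambda_{\min}(n))\quad\text{a.s.} \tag{6}
$$

For $\delta<1-\kappa$, this is weaker than PE. It involves only the ordinary information matrix and requires no separation between submodels.

**Remark 2.** The constants $D,\eta,\kappa$ come from compactness arguments, and we give no numerical bounds for them. The algorithm does not use $\kappa$. For rational $p$, a valid pair $(D,\eta)$ can be found by a finite search, as explained after Lemma 3. In the symmetric two-submodel case, Liu et al. (2025) have an explicit exponent and need no nominal probabilities, so Theorem 1 does not replace their result there.

Theorems 2 and 3 use the same $D,\eta,\kappa$. Define

$$
\lambda_\Delta(n)=\lambda_{\min}\Big(I+\sum_{k=1}^nx_kx_k^\top\,\mathbb I\Big\{\min_{i\ne j}|u_{k,i}-u_{k,j}|\ge2\Delta\Big\}\Big).
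$$

**Theorem 2.** Let Assumptions 1–3 and (6) hold. If $\rho$ is small enough, depending only on $p$ and $\Delta$, then

$$
\max_j\|\bar\beta_{n+1,j}-\beta^*_j\|^2=O\Big(\frac{\log n}{\lambda_\Delta(n)}\Big)\quad\text{a.s.}
$$

For distinct parameters and stationary ergodic regressors with a density, $\lambda_\Delta(n)$ grows linearly once $\Delta$ is small. The bound is then $O(\log n/n)$, which is the bound of Lai and Wei (1982) for LS with observed labels.

For clustering, let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$ and define

$$
\hat{\mathcal I}_n=\arg\max_jp_j\varphi(y_{n+1}-\theta_{n,j}^\top\phi_n),\qquad J_n=\sum_{k=1}^n\min_j(y_{k+1}-\theta_{k,j}^\top\phi_k)^2 .
$$

Let $\mathcal I_n^*$ and $J_n^*$ be the same quantities with $p_{n,j}$ and $\beta_j^*$ in place of $p_j$ and the estimates. Thus $\mathcal I_n^*$ is the Bayes classifier.

**Theorem 3.** Let Assumptions 1–3 hold with $\chi:=(1-\kappa-\delta)/2>0$. Then, a.s.,

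$$
\frac1n\Big|\sum_{k=1}^n\big(\mathbb I\{\hat{\mathcal I}_k\ne z_k\}-\mathbb I\{\mathcal I^*_k\ne z_k\}\big)\Big|\le\frac1n\sum_{k=1}^n\sum_j|p_{k,j}-p_j|+O(n^{-\chi}),
$$

and $|J_n-J_n^*|/n=O(n^{-\chi})$.

We next turn to high dimensions. For a fixed target accuracy, the matrices $M_{n,j}$ are unnecessary and the innovation can be written down explicitly.

**Theorem 4.** Let Assumptions 1–2 hold with $\eta=\gamma/2$, and let $d\ge3$ and $\|\beta^*_j\|_1\le\sqrt s$. Suppose that $\mathbb E\|\phi_n\|_\infty^2\le B^2$, and that the conditional mean of $\phi_n\phi_n^\top$ given the earlier data is at most $I$. For every $\varepsilon\in(0,1)$ there is $C=C(p,\sigma,\varepsilon)$ such that, for $N\ge CB^2s\log d$, the recursion (13) below stores $O(Kd)$ numbers and satisfies

$$
\frac1N\sum_{n=1}^N\mathbb E\big|(\beta_j^*-\theta_{n,j})^\top\phi_n\big|\le\varepsilon,\qquad j=1,\dots,K .
$$

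For independent standard Gaussian regressors, the averaged iterates thus estimate all $s$-sparse parameters to any fixed accuracy from $O(s\log^2d)$ samples.

For the converse we use statistical query (SQ) algorithms (Kearns, 1998). Such an algorithm adaptively chooses functions $F(\phi,y)\in[-1,1]$ and receives their expectations up to an arbitrary error of size at most $\tau$, the tolerance. Tolerance $\tau$ is the accuracy supplied by about $\tau^{-2}$ samples.

**Theorem 5.** Fix $p$ and $\sigma>0$. Let $\phi\sim\mathcal N(0,I_d)$, let the label be independent of $\phi$ with law $p$, and let each $\beta_j^*$ have norm at most one and at most $s$ nonzero entries.

(i) If (1) holds, then for every $\varepsilon>0$ an SQ algorithm recovers each $\beta_j^*$ within $\varepsilon$, using $Cds\log d$ queries of tolerance $c(s\log d)^{-1/2}$. The constants depend only on $p,\sigma,\varepsilon$.

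(ii) If (1) fails, let $s$ be even, $d\ge s^3$, and $1\le t\le s/4$ an integer. Consider any randomized SQ algorithm that makes $Q$ queries of tolerance $4t/(\sigma s)$ and returns $K$ vectors. There are parameters and valid answers for which the probability that every $\beta_j^*$ lies within $1/2$ of a returned vector is at most $(Q+K)d^{1-t/3}$.

**Remark 3.** In case (ii), polynomially many queries can succeed only with tolerance $O(1/s)$, which corresponds to order $s^2$ samples. The obstacle is computational, since exhaustive search needs only $O(s\log d)$ samples for any fixed $p$ and accuracy. Indeed, the total variation distance between two models is a continuous function of the Gram matrix of their $2K$ parameters, and it vanishes only when the mixing distributions agree. Minimum distance selection over a net of size $e^{O(s\log d)}$ therefore succeeds (Devroye and Lugosi, 2001).

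## 4. Proofs of the Main Results

### 4.1 The basic inequality

Let $\psi(t)=\max\{-1,\min\{t,1\}\}$. For $\hat u\in\mathbb R^K$ and $h>0$, set

$$
f_{j,h}(v)=\psi\Big(\frac{v-\hat u_j}h\Big)-\sum_{i<j}p_i\,\psi\Big(\frac{\hat u_i-\hat u_j}h\Big).
$$

This is a smoothed sign of the residual, with the predicted contributions of the more probable submodels removed.

**Lemma 1.** Let (1) hold, let $q$ be a probability vector with $\|q-p\|_1\le\gamma/2$, and let $u\in\mathbb R^K$ and $e=u-\hat u$. Then

$$
e_j\sum_iq_if_{j,h}(u_i)\ge\frac\gamma4|e_j|-3h-3|e_j|\,\mathbb I\Big\{\max_{i<j}|e_i|>\frac{\gamma h}4\Big\},
$$

where the indicator is zero for $j=1$.

*Proof.* Write $F=\sum_iq_if_{j,h}(u_i)$, so that $|F|\le2$. Up to an error of at most $\gamma/2$, $F$ equals

$$
p_j\psi\Big(\frac{e_j}h\Big)+\sum_{i>j}p_i\psi\Big(\frac{u_i-\hat u_j}h\Big)+\sum_{i<j}p_i\Big[\psi\Big(\frac{u_i-\hat u_j}h\Big)-\psi\Big(\frac{\hat u_i-\hat u_j}h\Big)\Big].
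$$

If $|e_j|\ge h$ and the indicator is zero, then $\operatorname{sgn}(e_j)F\ge\gamma-\gamma/2-\gamma/4$. In the remaining cases, use $e_jF\ge\frac\gamma4|e_j|-3|e_j|$. ∎

### 4.2 Polynomials of a fixed degree suffice

Undoing the Gaussian noise in $f_{j,h}$ becomes very expensive as $h\to0$. To obtain a polynomial rate, we show that a fixed number of moments is enough. The next lemma concerns the first two inverse moments, which also underlie inverse regression (Li, 1991; Cook and Weisberg, 1991).

**Lemma 2.** If (1) holds, there are $D$ and $\eta\in(0,\gamma/8]$ with the following property. Let $(u,q)$ be a bounded random element of $\mathbb R^K\times\mathcal Q$. Given $(u,q)$, draw $z$ with law $q$ and put $v=u_z$. If

$$
\operatorname{Cov}(u_j,v^m)=\operatorname{Cov}(u_j^2,v^m)=0\qquad(j\le K,\ m\le D),
$$

then $u$ is a.s. constant.

*Proof.* Otherwise there is a counterexample for every $D$, with $\eta=\gamma/(8D)$. All limits below are as $D\to\infty$, along subsequences when needed, and we suppress the index $D$.

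Put $\hat u=\mathbb Eu$, $e=u-\hat u$, $\varsigma_j^2=\mathbb Ee_j^2$ and $U=\{\hat u_1,\dots,\hat u_K\}$. Rescale so that $\mathbb E\|e\|^2=1$. Every polynomial $f$ of degree at most $D$ satisfies

$$
\mathbb E[e_jf(v)]=0,\qquad\mathbb E[e_j^2f(v)]=\varsigma_j^2\,\mathbb Ef(v). \tag{7}
$$

Call a sequence of functions *regular* if the functions and their Lipschitz constants are uniformly bounded.

*Step 1: both identities in (7) hold up to $o(1)$ for every regular $f$.*

We may assume that each $|\hat u_i-\hat u_l|$ is bounded or tends to infinity. This divides $U$ into $k$ groups. Choose one center $c_a$ from each group. Choose a constant $R\ge1$ such that every point within distance 2 of $U$ is within distance $R$ of a center.

For each $a$, list the other centers as $c_{a,1},\dots,c_{a,k-1}$, in order of increasing distance $d_{a,l}$ from $c_a$. Define

$$
\omega_a(v)=\prod_{l=1}^{k-1}\Big(\frac{v-c_{a,l}}{d_{a,l}}\Big)^{2^l},\qquad t_a(v)=(v-c_a)\,\omega_a(v),\qquad\Phi=\Big(\sum_a(\omega_a^2+t_a^2)\Big)^{1/2}.
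$$

These functions have three properties.

(a) Uniformly for bounded $v-c_a$, we have $\omega_a(v)\to1$ and $t_a(v)-(v-c_a)\to0$.

(b) Uniformly for bounded $v-c_{a,l}$, we have $\omega_a(v)\to0$ and $t_a(v)\to0$. To see this, consider the absolute values of the ratios in the product. For large $D$, those of index below $l$ are at most $d_{a,l}$, those of index above $l$ are at most 3, and the $l$th is $O(1/d_{a,l})$. Since $\sum_{i=1}^{l-1}2^i=2^l-2$, we get $\omega_a=O(d_{a,l}^{-2})$ and $t_a=O(d_{a,l}^{-1})$.

(c) For all $v$, $\Phi(v)\ge2^{-2^K}\min_a|v-c_a|$. Indeed, if $c_a$ is the nearest center, each ratio in $\omega_a$ has absolute value at least $1/2$.

Fix $\varepsilon>0$ and put $R'=4R\,2^{2^K}$. Using Bernstein polynomials, choose $\pi_a$ within $\varepsilon/2$ of $f(c_a+\cdot)$ on $[-R',R']$, with degree and coefficients bounded independently of $D$. Set $\tilde f=\sum_a\omega_a\pi_a(t_a)$.

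By (a)–(c), for large $D$ we have $|f-\tilde f|\le\varepsilon$ on $\{\Phi\le4R\}$. On the whole line, $|f-\tilde f|\le C(1+\Phi)^C$. Also $\Phi\le2R$ wherever $\operatorname{dist}(v,U)\le2$. Hence, for a sufficiently large integer $m$ independent of $D$, the polynomial $H=\varepsilon+(\Phi/(3R))^{2m}$ satisfies

$$
|f-\tilde f|\le H\ \text{ on }\mathbb R,\qquad H\le2\varepsilon\ \text{ wherever }\operatorname{dist}(v,U)\le2 .
$$

The degrees of $\tilde f$ and $H$ are bounded, so (7) eventually applies to both. Since $\operatorname{dist}(v,U)\le\|e\|$,

$$
\mathbb EH=\mathbb E[\|e\|^2H]\ge4\,\mathbb E\big[H\,\mathbb I\{\operatorname{dist}(v,U)>2\}\big]\ge4(\mathbb EH-2\varepsilon).
$$

Therefore $\mathbb EH$, $\mathbb E[\|e\|^2H]$ and $\mathbb E[\|e\|H]$ are all at most $3\varepsilon$. Replacing $\tilde f$ by $f$ in (7) costs at most $6\varepsilon$, which proves the claim.

*Step 2: $\mathbb E|e_j|\to0$ for every $j$.*

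Suppose this holds for all $i<j$. For fixed $h$, the sequence $f_{j,h}$ is regular. Step 1, Lemma 1 and the Cauchy–Schwarz inequality give

$$
o(1)=\mathbb E[e_jf_{j,h}(v)]\ge\frac\gamma4\mathbb E|e_j|-3h-3P\Big(\max_{i<j}|e_i|>\frac{\gamma h}4\Big)^{1/2}.
$$

The last probability tends to zero and $h$ is arbitrary, so the claim follows by induction.

*Step 3: rare large errors cannot carry the variance.*

We may assume that all $\varsigma_i$ converge. Let $j$ be the first index with a positive limit, and define $d\tilde P=\varsigma_j^{-2}e_j^2\,dP$. This change of measure preserves the law of $z$ given $(u,q)$. For regular $f$, Steps 1 and 2 and $\eta\to0$ give

$$
\tilde{\mathbb E}f(v)=\mathbb Ef(v)+o(1)=\sum_ip_if(\hat u_i)+o(1).
$$

Consequently,

$$
\tilde{\mathbb E}\sum_ip_i\big[f(u_i)-f(\hat u_i)\big]\to0. \tag{8}
$$

For each $t>0$,

$$
\tilde P(|e_j|\le t)\le\frac{t\,\mathbb E|e_j|}{\varsigma_j^2}\to0,\qquad\tilde P(|e_i|>t|e_j|)\le\frac{\varsigma_i^2}{t^2\varsigma_j^2}.
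$$

Thus, in $\tilde P$-probability, $|e_j|\to\infty$, every ratio $|e_i|/|e_j|$ is bounded, and these ratios tend to zero for $i<j$. Applying (8) to $f=\min\{\operatorname{dist}(\cdot,U),1\}$ also gives $\operatorname{dist}(u_j,U)\to0$ in $\tilde P$-probability.

Let $\iota$ index a point of $U$ nearest to $u_j$, and put $L_i=|\hat u_i-\hat u_j|$. Then $|e_j|-L_\iota\to0$ in $\tilde P$-probability. We may assume that $\alpha_i=\lim\tilde P(\iota=i)$ exists. Let $A=\{i:\alpha_i>0\}$, so that $L_i\to\infty$ for $i\in A$. We may also assume that $L_i/\max_{l\in A}L_l$ converges for each $i\in A$. Let $A_+\ne\emptyset$ consist of the indices in $A$ with a positive limit, and define

$$
L=\tfrac12\min_{i\in A_+}L_i,\qquad f(v)=\min\{|v-\hat u_j|/L,\ 1\}.
$$

This sequence is regular. On $\{\iota\in A\setminus A_+\}$, we have $\|e\|/L\to0$ in probability, so this event contributes $o(1)$ to (8).

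On $\{\iota\in A_+\}$, we have $L\le|e_j|\le CL$ outside an event of vanishing probability. There the $j$th bracket in (8) equals one. The brackets with $i<j$ tend to zero in probability, and those with $i>j$ are at least $-1$. The lower limit in (8) is therefore at least $\gamma\sum_{i\in A_+}\alpha_i>0$, a contradiction. ∎

**Lemma 3.** With $D,\eta$ as in Lemma 2, there are $C$ and an integer $\nu\ge1$, depending only on $p$, such that the value of (4) is at least $-Cb^{-1/\nu}$ for all $\hat\zeta\in[-1,1]^{2K}$ and $b\ge1$.

*Proof.* For a law of $(u,q)$ on $[-1,1]^K\times\mathcal Q$, put

$$
T=\mathbb E\big[(\zeta(u)-\hat\zeta)\mu(u,q)^\top\big],\qquad\ell=\mathbb E\|\zeta(u)-\hat\zeta\|^2\le8K .
$$

If $T=0$, its first column gives $\hat\zeta=\mathbb E\zeta(u)$. The other columns are then the covariances in Lemma 2, so $\ell=0$.

By Carathéodory's theorem, each pair $(T,\ell)$ is attained by a law with at most $2K(D+1)+2$ atoms. The atoms, their masses and $\hat\zeta$ range over a compact semialgebraic set.

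The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) states the following. If $f,g$ are continuous semialgebraic functions on such a set and $g$ vanishes wherever $f$ does, then $|g|^\nu\le C|f|$ for some $\nu$ and $C$. Hence $\ell^\nu\le C\|T\|$.

For fixed $\hat\zeta$, the pairs $(T,\ell)$ form a compact convex set. By the minimax theorem, the value of (4) is the minimum of $b\|T\|-\ell$ over this set. Whenever this expression is negative, $\ell^\nu\le C\ell/b\le8KC/b$, which proves the bound. ∎

The same reduction to finitely many atoms makes the property in Lemma 2 a first-order statement over the reals. For rational $p$, it is decidable by Tarski's theorem. Trying $(D,\gamma/(8D))$ for $D=1,2,\dots$ therefore finds a valid pair.

### 4.3 Proofs of Theorems 1–3

We use a standard identity for the LS recursion (5). Suppose its output is $Y_n=\beta^{*\top}x_n+\xi_n$. Write $\tilde\beta_n=\beta^*-\beta_n$, $\epsilon_n=\tilde\beta_n^\top x_n$ and $V_n=\tilde\beta_n^\top P_n^{-1}\tilde\beta_n$. Then $P_{n+1}^{-1}=P_n^{-1}+x_nx_n^\top$, and

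$$
\tilde\beta_{n+1}=\tilde\beta_n-a_nP_nx_n(\epsilon_n+\xi_n),\qquad P_{n+1}^{-1}\tilde\beta_{n+1}=P_n^{-1}\tilde\beta_n-x_n\xi_n .
$$

Taking the inner product of these two equations gives

$$
V_{n+1}=V_n+\xi_n^2-a_n(\epsilon_n+\xi_n)^2. \tag{9}
$$

**Proof of Theorem 1.** Let

$$
W_n=\sum_j\big(\|\beta_j^*-\theta_{n,j}\|^2+\|\beta_j^*\beta_j^{*\top}-M_{n,j}\|^2\big)\le8K .
$$

Since $\Pi$ is nonexpansive and $\|x_n\|\le1$,

$$
W_{n+1}\le W_n-2n^{-3/4}(\zeta(u_n)-\hat\zeta_n)^\top g_{n+1}+n^{-3/2}\|g_{n+1}\|^2 .
$$

By (3), the conditional mean of $g_{n+1}$ is $G(\hat\zeta_n,n^{1/4})\mu(u_n,(p_{n,j})_j)$. Its conditional second moment is at most $Cn^{1/2}$, because $|u_{n,j}|\le1$ and $r_n\ge1$. Lemma 3 yields

$$
\mathbb E\|\zeta(u_n)-\hat\zeta_n\|^2\le\tfrac12n^{3/4}(\mathbb EW_n-\mathbb EW_{n+1})+Cn^{-1/(4\nu)} .
$$

Summation by parts gives $\mathbb ES_n\le4Kn^{3/4}+Cn^{1-1/(4\nu)}$.

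Put $\kappa=1-1/(5\nu)$. By Markov's inequality, $\sum_kP(S_{2^k}>2^{k\kappa})<\infty$. Since $S_n$ is nondecreasing, the Borel–Cantelli lemma gives $S_n=O(n^\kappa)$ a.s.

In Step 2, the output error for submodel $j$ is $\xi_n=(\theta_{n,j}-\beta_j^*)^\top x_n$. Hence (9) gives $V_{n+1}\le V_1+S_n$. Finally,

$$
\lambda_{\min}(P_{n+1}^{-1})\ge\lambda_{\min}(n)\big/\max_{k\le n}r_k^2,
$$

and the last maximum is $O(n^\delta)$. ∎

**Proof of Theorem 2.** All sums below run over the samples that are not skipped, and $a_n$ is the gain of the second LS recursion. Let $\epsilon_n$ be the vector with entries $(\beta_j^*-\bar\beta_{n,j})^\top x_n$, and let $e_n=u_n-\bar u_n$.

By Theorem 1 and (6), after an a.s. finite time each $u_{n,j}$ lies in the interval that defines $\bar u_{n,j}$. From then on,

$$
|e_{n,j}|\le\min\{|\epsilon_{n,j}|,\ 2\rho\}. \tag{10}
$$

Since $4\rho\le\Delta$, only finitely many samples counted in $\lambda_\Delta(n)$ are skipped.

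Write $\bar Y_n=u_n+b_n+\omega_{n+1}$, where $b_n$ is $\mathcal F_n$-measurable and $\omega_{n+1}$ is a martingale difference. The sequence $\bar u_n$ is a.s. bounded. Hence so are $b_n$ and the conditional fourth moments of $\omega_{n+1}$.

We have $B_{n,j}(\bar u_{n,i})=0$ and $B_{n,j}'(\bar u_{n,i})=\mathbb I\{i=j\}$. For large $n$, Taylor's formula and (3) therefore give

$$
|b_{n,j}|\le\frac{|p_{n,j}-p_j|}{p_j}|e_{n,j}|+C\|e_n\|^2,
$$

with $C$ depending only on $p$ and $\Delta$. Since $\eta\le\gamma/8\le p_K/8$, (10) shows that eventually $\|b_n\|\le\|\epsilon_n\|/4$, provided $\rho$ is small enough.

Let $\bar V_n$ be the sum over $j$ of the quantities $V_n$ for the second recursion. Summing (9) gives

$$
\bar V_{n+1}+\frac12\sum_{k\le n}a_k\|\epsilon_k\|^2\le O(1)-2\sum_{k\le n}a_k\epsilon_k^\top\omega_{k+1}+\sum_{k\le n}(1-a_k)\|b_k+\omega_{k+1}\|^2. \tag{11}
$$

For martingale differences $m_{k+1}$ with a.s. bounded conditional variances and adapted weights $f_k$, one has $\sum f_km_{k+1}=o(\sum f_k^2)+O(1)$ a.s. (Lai and Wei, 1982, Lemma 2). The first sum on the right of (11) is thus absorbed by the left side.

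The same estimate, applied to the centered squares, bounds the last sum by $O(1+\sum(1-a_k))$. Each update multiplies the determinant of the inverse gain matrix by $1/a_k$, so

$$
\sum_{k\le n}(1-a_k)\le\sum_{k\le n}\log(1/a_k)\le d\log(1+n).
$$

Hence $\bar V_{n+1}=O(\log n)$, and the theorem follows. ∎

**Proof of Theorem 3.** Put $E_k=\max_j|(\beta_j^*-\theta_{k,j})^\top\phi_k|$. Theorem 1 gives $\sum_{k\le n}E_k^2=O(n^{\kappa+\delta})$, and hence $\sum_{k\le n}E_k=O(n^{1-\chi})$.

Maximizing perturbed scores loses at most the sum of the absolute perturbations. Given $\mathcal F_k$, the excess error probability of $\hat{\mathcal I}_k$ over the Bayes classifier is therefore nonnegative and at most

$$
\sum_j\int\big|p_{k,j}\varphi(y-\beta_j^{*\top}\phi_k)-p_j\varphi(y-\theta_{k,j}^\top\phi_k)\big|\,dy\le\sum_j|p_{k,j}-p_j|+\frac{E_k}\sigma .
$$

By Azuma's inequality, the sums of the error indicators differ from the sums of their conditional means by $O(\sqrt{n\log n})$ a.s. This proves the first assertion.

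The triangle inequality gives $|\sqrt{J_n}-\sqrt{J_n^*}|\le(\sum_{k\le n}E_k^2)^{1/2}$. Since $J_n^*\le\sum_{k\le n}w_{k+1}^2=O(n)$, the second assertion follows. ∎

### 4.4 Proofs of Theorems 4 and 5

We first undo the noise in $\psi$ with a deconvolution kernel (Stefanski and Carroll, 1990). Given $h\in(0,1]$, take a real even Schwartz function $k$ with integral one and compactly supported Fourier transform. Rescale it so that $\int|tk(t)|\,dt\le h^2$.

Let $k^\sharp$ have Fourier transform $\hat k(\omega)e^{\sigma^2\omega^2/2}$, and put $\psi_h^\sharp=\psi(\cdot/h)*k^\sharp$. This function is bounded, and its convolution with $\varphi$ is $\psi(\cdot/h)*k$. Therefore

$$
\sup_t\big|\mathbb E\psi_h^\sharp(t+w)-\psi(t/h)\big|\le h,\qquad w\sim\mathcal N(0,\sigma^2). \tag{12}
$$

Starting from $\varepsilon_K=\varepsilon$, define $h_j=\gamma\varepsilon_j/48$ and $\varepsilon_{j-1}=\gamma h_j^3/(4K)$. Let $\mathcal C=\{\theta:\|\theta\|\le1,\ \|\theta\|_1\le\sqrt s\}$ and $r=1+1/\log d$. With $\theta_{1,j}=0$ and $\hat u_{n,j}=\theta_{n,j}^\top\phi_n$, the recursion is

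$$
\begin{aligned}
g_{n+1,j}&=\psi^\sharp_{h_j}(y_{n+1}-\hat u_{n,j})-\sum_{i<j}p_i\,\psi\Big(\frac{\hat u_{n,i}-\hat u_{n,j}}{h_j}\Big),\\
\theta_{n+1,j}&=\arg\max_{\theta\in\mathcal C}\Big\{a\,\theta^\top\sum_{k\le n}g_{k+1,j}\phi_k-\frac{\log d}2\|\theta\|_r^2\Big\}.
\end{aligned} \tag{13}
$$

This is mirror descent. For arbitrary vectors $\xi_n$ in place of $g_{n+1,j}\phi_n$, and every $\beta\in\mathcal C$, its standard regret bound (Shalev-Shwartz, 2012, Section 2) is

$$
\sum_{n\le N}\xi_n^\top(\beta-\theta_{n,j})\le\frac{s\log d}{2a}+\mathrm e^2a\sum_{n\le N}\|\xi_n\|_\infty^2. \tag{14}
$$

**Proof of Theorem 4.** Let $\bar{\mathbb E}$ and $\bar P$ include averaging over a uniformly chosen $n\le N$. Put $e_j=(\beta^*_j-\theta_{n,j})^\top\phi_n$, so that $\bar{\mathbb E}e_j^2\le4$.

Take $a=(s\log d/(B^2N))^{1/2}$. Since the innovations are bounded, (14) gives

$$
\bar{\mathbb E}[e_jg_{n+1,j}]\le CB\sqrt{s\log d/N}\le h_j/2
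$$

when the constant in the theorem is large enough.

Suppose that $\bar{\mathbb E}|e_i|\le\varepsilon_i$ for all $i<j$. Markov's inequality gives $\bar P(\max_{i<j}|e_i|>\gamma h_j/4)\le h_j^2$. Condition on $\mathcal F_n$, and apply Lemma 1, (12) and the Cauchy–Schwarz inequality. This gives

$$
h_j\ge\bar{\mathbb E}[e_jg_{n+1,j}]\ge\frac\gamma4\bar{\mathbb E}|e_j|-3h_j-6h_j-2h_j. \tag{15}
$$

Thus $\bar{\mathbb E}|e_j|\le48h_j/\gamma=\varepsilon_j\le\varepsilon$, which completes the induction. ∎

**Proof of Theorem 5.** (i) In (13), replace $g_{n+1,j}\phi_n$ by an approximation of its expectation at the current estimates, accurate to $h_j/(4\sqrt s)$ in each coordinate. After clipping the coordinates of $\phi$ at $C\sqrt{\log d}$, this requires $d$ queries of tolerance $c(s\log d)^{-1/2}$ for each $j$.

The resulting vectors have bounded coordinates. With $N=Cs\log d$ and $a=(s\log d/N)^{1/2}$, the average regret in (14) is at most $h_j/2$. The approximation adds at most $h_j/2$, since $\|\beta_j^*-\theta_{n,j}\|_1\le2\sqrt s$. So (15) remains valid.

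For Gaussian regressors, $\mathbb E|b^\top\phi|=\sqrt{2/\pi}\,\|b\|$. The averaged iterate is therefore within $\sqrt{\pi/2}\,\varepsilon$ of $\beta_j^*$. Rescaling $\varepsilon$ proves (i).

(ii) Choose $j$ with $p_j\le\sum_{i>j}p_i$. The largest of the lengths $p_j,\dots,p_K$ is at most the sum of the others, so they are the sides of a closed, possibly degenerate, planar polygon. Thus there are unit vectors $v_j,\dots,v_K\in\mathbb R^2$ with

$$
\sum_{i\ge j}p_iv_i=0. \tag{16}
$$

Let $s'=s/2$ and $d'=\lfloor d/2\rfloor$. For each $s'$-element subset $A$ of $\{1,\dots,d'\}$, define

$$
\beta_i^A=v_i\otimes\mathbf 1_A/\sqrt{s'}\qquad(i\ge j),
$$

adding a zero coordinate if $d$ is odd. These are $s$-sparse unit vectors. The parameters with $i<j$ are fixed and do not depend on $A$.

Let $P_0$ make $\phi\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,1+\sigma^2)$ independent. By Mehler's formula, a single regression with a unit parameter $\beta$ has density

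$$
\sum_{m\ge0}(1+\sigma^2)^{-m/2}H_m(\beta^\top\phi)\,H_m\big(y/\sqrt{1+\sigma^2}\big)
$$

with respect to $P_0$, where the $H_m$ are the orthonormal Hermite polynomials.

Let $L_A$ be the density of the data conditionally on $z\ge j$, and let $\bar p_i$ be the conditional label probabilities. Put $o=|A\cap A'|/s'$. Then

$$
\langle L_A-1,L_{A'}-1\rangle_{P_0}=\sum_{m\ge1}\Big(\frac{o}{1+\sigma^2}\Big)^m\sum_{i,l\ge j}\bar p_i\bar p_l(v_i^\top v_l)^m\le\frac{o^2}{\sigma^2}, \tag{17}
$$

because the term $m=1$ vanishes by (16).

We conclude with the average correlation argument of Feldman et al. (2017). For fixed $A$ and uniformly random $A'$,

$$
P(|A\cap A'|\ge t)\le\binom{s'}t\Big(\frac{s'}{d'}\Big)^t\le\Big(\frac{s^2}d\Big)^t\le d^{-t/3}. \tag{18}
$$

Define a reference law by replacing the submodels $i\ge j$ with $P_0$. Fix a query $F$, and let $\tau=2t/(\sigma s')$. Let $\mathcal A$ be the family of sets for which the mean of $F$ exceeds its reference mean by more than $\tau$. Suppose $\mathcal A$ contains a fraction $\alpha>0$ of all sets. The Cauchy–Schwarz inequality, (17) and (18) give

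$$
\tau^2\le\Big\|\frac1{|\mathcal A|}\sum_{A\in\mathcal A}(L_A-1)\Big\|_{L^2(P_0)}^2\le\frac1{\sigma^2}\Big(\frac{t^2}{s'^2}+\frac{d^{-t/3}}\alpha\Big).
$$

Hence $\alpha\le s'^2d^{-t/3}$. The same bound holds for $-F$. The reference mean is thus a valid answer for all but a fraction $d^{1-t/3}$ of the sets.

Answer with the reference mean whenever it is valid, and fix the algorithm's random seed. For all but a fraction $Qd^{1-t/3}$ of the sets, the algorithm receives the same answers and returns the same $K$ vectors.

If one vector is within $1/2$ of both $\beta_j^A$ and $\beta_j^{A'}$, then $|A\cap A'|\ge s'/2\ge t$. By (18), each returned vector is successful for at most a fraction $d^{-t/3}$ of the sets. Averaging over the seed and over $A$ proves (ii). ∎

## 5. Illustrative Examples

**Example 1 (some knowledge of the probabilities is necessary).** Let $d=2$, and let $\phi_n$ alternate between the two coordinate vectors, so that PE holds. Consider two systems with independent labels.

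| System | $\beta_1^*$ | $\beta_2^*$ | $\beta_3^*$ | Probabilities |
|---|---|---|---|---|
| First | $(0,0)$ | $(0,\frac12)$ | $(\frac12,0)$ | $(0.6,\,0.3,\,0.1)$ |
| Second | $(0,0)$ | $(0,\frac12)$ | $(\frac12,\frac12)$ | $(0.7,\,0.2,\,0.1)$ |

Both probability vectors satisfy (1). In both systems, the first coordinate of the active parameter equals $\frac12$ with probability $0.1$, and the second does so with probability $0.3$. The data have the same law, so no estimator is consistent for both. Ambiguities of this kind were studied by Hennig (2000). Once the corresponding nominal vector is supplied, Theorem 1 identifies either system.

**Example 2 (distinct probabilities are not enough).** Let $p=(0.40,0.35,0.25)$. No two different sets of labels have the same total probability, but the three numbers are the sides of a triangle.

Take $d=2$, $\phi\sim\mathcal N(0,I)$ and $\beta_i^*=v_i$ as in (16). The output is independent of the label, and

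$$
\mathbb E[\phi\mid y]=\frac y{1+\sigma^2}\sum_ip_iv_i=0 .
$$

Consider any update direction of the form $\phi\,g(y,\theta_1^\top\phi,\theta_2^\top\phi,\theta_3^\top\phi)$, with $g$ bounded. Its mean vanishes at the false estimate $\theta_1=\theta_2=\theta_3=0$, whatever $g$ is.

By Theorem 5, the sparse problem is hard for this $p$. It is also hard for $(0.55,0.20,0.15,0.10)$, which has a majority submodel, while it is easy for $(0.55,0.30,0.15)$.

## 6. Concluding Remarks

Superincreasing probabilities extend the benefit of imbalance from two symmetric submodels to arbitrary finite mixtures. They permit globally convergent recursive identification under feedback and weak excitation, at a cost quadratic in the dimension. They are also exactly the probabilities for which sparse MLR avoids the quadratic SQ barrier.

Two questions remain. The first is to find explicit, and eventually optimal, values of the degree, tolerance and exponent in Theorem 1. These are needed to make Algorithm 1 practical. The second is to determine all probability vectors that admit a recursion of quadratic cost. Theorem 5 concerns sparse SQ learning and does not exclude such recursions when (1) fails.
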